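# On Integral Theorems and their Almost Everywhere Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general integral theorem of Ho and Walker replaces the sine in Fourier's theorem by a cyclic function $\phi$, and was proved for products and sums of smooth univariate functions. We remove the smoothness. If $\phi(x)/x$ is square integrable, the theorem holds almost everywhere for every $m\in L^p(\mathbb R)$, $2\le p<\infty$, and the associated maximal operator is of weak type $(2,2)$. Thus Carleson's theorem remains true for cyclic functions with no regularity. The exponent 2 can be lowered neither for $\phi$ nor for $m$. We also obtain rates of convergence in every dimension, without product or additive structure. The main proof combines the variational Carleson theorem with Riesz products and an inequality for antichains.

## 1 Introduction

The Fourier integral theorem recovers a function $m$ on $\mathbb R^d$ as the limit, when $R\to\infty$, of

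$$
m_{R,\phi}(y)=\int_{\mathbb R^d}\prod_{j=1}^d\frac{\phi(R(y_j-x_j))}{y_j-x_j}\,m(x)\,dx, \tag{1}
$$

where $\phi(x)=\pi^{-1}\sin x$. Ho and Walker (2021) proposed using any cyclic, that is $2\pi$-periodic, function with

$$
\int_0^{2\pi}\phi(x)\,dx=0,\qquad \lim_{T\to\infty}\int_{-T}^{T}\frac{\phi(x)}{x}\,dx=1. \tag{2}
$$

If $X_1,\dots,X_n$ is a sample from a density $m$, then (1) is the mean of the Monte Carlo estimator

$$
\widehat m_{R}(y)=\frac1n\sum_{l=1}^n\prod_{j=1}^d\frac{\phi(R(y_j-X_{lj}))}{y_j-X_{lj}},
$$

whose variance is governed by

$$
\sigma(\phi)^2=\int_{\mathbb R}\Big|\frac{\phi(x)}x\Big|^2dx .
$$

Theorem 1 and Corollary 1 of Ho and Walker give $m_{R,\phi}(y)-m(y)=O(R^{-s})$ for a positive integer $s$. They assume that $m$ is a product or a sum of univariate functions whose difference quotients have $s$ uniformly continuous and integrable derivatives. For smooth $m$, related bias bounds are familiar from the sinc and flat-top kernels; see Davis (1975), Politis and Romano (1999) and Glad et al. (2026). We ask whether the integral theorem needs any smoothness.

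For the sine it does not. Carleson (1966) proved almost everywhere convergence for all $m\in L^2(\mathbb R)$, and Hunt (1968) extended this to $L^p$, $1<p<\infty$. By superposition, their theorem covers every $\phi$ with an absolutely convergent Fourier series.

The strongest earlier criterion that we know comes from the variational Carleson theorem of Oberlin et al. (2012). Oberlin (2011) deduced from it that the supremum over all Fourier multipliers with $r$-variation norm at most one is bounded on $L^p$ when $1\le r<2$ and $r<p<\infty$. The Fourier transform of $\phi(x)/x$ is a step function, with heights $b_k$ say. Oberlin's theorem therefore applies when this step function has finite $r$-variation for some $r<2$, for instance when $\sum|b_k|^r<\infty$. However, $\sigma(\phi)<\infty$ says only that $\sum|b_k|^2<\infty$, and the variational Carleson theorem is false at the exponent 2. Kesler (2016) reaches that exponent for equally spaced frequency intervals with smooth cutoffs. The cutoffs in (1) are sharp.

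We prove that $\sigma(\phi)<\infty$ is enough. In one dimension, and for products and sums in any dimension, the integral theorem then holds almost everywhere for all square integrable functions. If these functions have $s\ge0$ derivatives in $L^2$, the error is $o(R^{-s})$. For arbitrary multivariate functions with $s>0$ derivatives, the same rate holds up to a factor $(\log R)^{d-1}$. Unlike the result of Ho and Walker, these statements allow an exceptional null set. This is unavoidable without smoothness, since Fourier integrals of continuous functions can diverge at a point.

Section 2 states the integral theorems and their statistical consequences. Section 3 shows that the exponents and the univariate rate are optimal. Section 4 discusses what remains open, and the Appendix contains the main proofs.

## 2 Integral Theorems

We treat convergence in Section 2.1 and rates in Section 2.2. Functions may be complex valued, $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$, and $|E|$ denotes Lebesgue measure.

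### 2.1 The integral theorem without smoothness

**Definition 1.** A measurable cyclic function $\phi$ has *finite variance* if $\sigma(\phi)<\infty$. It is *admissible* if it also satisfies (2).

Let $\phi$ have finite variance and Fourier coefficients $c_k$, so that $\sum|c_k|^2\le\frac\pi2\sigma(\phi)^2$. Put $K(x)=\phi(x)/x$ and $K_R(x)=RK(Rx)$. Periodicity gives $K\in L^q$ for $1<q\le2$. Hence, for $m\in L^p(\mathbb R)$ with $2\le p<\infty$, the integral $m_{R,\phi}(y)=K_R*m(y)$ converges absolutely and is continuous in $(R,y)$.

Taking Fourier transforms in $xK=\phi$ gives $i\hat K'=2\pi\sum c_k\delta_k$. Therefore

$$
\hat K=\sum_{k\in\mathbb Z}b_k\mathbf 1_{(k,k+1)},\qquad b_k-b_{k-1}=-2\pi ic_k,\qquad \sum_k|b_k|^2=2\pi\sigma(\phi)^2. \tag{3}
$$

If $\phi$ is admissible, then $c_0=0$ and $b_{-1}=b_0=\lim_{\varepsilon\to0}\int K(x)e^{-\varepsilon x^2}dx=1$. Thus

$$
\hat K=1\quad\text{on }(-1,1). \tag{4}
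$$

**Theorem 1.** *Let $d=1$ and let $\phi$ have finite variance. There are constants $C$ and $C_p$, independent of $\phi$ and $m$, such that*

$$
\Big|\Big\{\sup_{R>0}|m_{R,\phi}|>\lambda\Big\}\Big|\le \frac{C\sigma(\phi)^2}{\lambda^2}\|m\|_2^2\qquad(\lambda>0),
$$

$$
\Big\|\sup_{R>0}|m_{R,\phi}|\Big\|_p\le C_p\,\sigma(\phi)\|m\|_p\qquad(2<p<\infty).
$$

*If $\phi$ is admissible and $m\in L^p(\mathbb R)$ with $2\le p<\infty$, then $m_{R,\phi}(y)\to m(y)$ for almost every $y$ as $R\to\infty$.*

The proof is in the Appendix; here is an outline. For $R$ in one dyadic interval, the Cauchy–Schwarz inequality and a vector-valued Carleson theorem suffice. The difficulty is to combine all dyadic intervals, which requires cancellation between the dyadic frequency blocks of $\phi$.

Suppose that a choice $R=R(y)$ aligns many blocks on a set of substantial measure. Periodicity forces the values of $\log R(y)$ to have gaps at many scales, and lacunarity forces them to branch between those scales. Such a set of real numbers has little additive structure. On the other hand, all these dilations must carry many frequencies of $\phi$ onto frequencies of $m$, which requires much additive structure. This contradiction gives the cancellation.

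**Example 1** (Bounded cyclic functions). Every bounded measurable cyclic function with $\phi(x)=O(|x|)$ at the origin has finite variance. Let $u$ be a real continuous cyclic function whose Fourier coefficients lie in no $\ell^r$ with $r<2$; such functions go back to Carleman (see Zygmund, 1959). For a suitable constant $A$, the function $\phi(x)=(A+u(3x))\sin x$ is continuous and admissible. By (3), $\hat K$ has infinite $r$-variation for all $r<2$. Theorem 1 applies to this $\phi$, while the criteria recalled in the Introduction do not.

### 2.2 Rates and the multivariate integral theorem

Let $H^s(\mathbb R^d)$ be the space of functions with $\int(1+|\xi|^2)^s|\hat m(\xi)|^2d\xi<\infty$. The next result needs only the easier part of the proof of Theorem 1, which concerns one dyadic range of $R$.

**Theorem 2.** *Let $\phi$ be admissible, $d\ge1$, $s>0$ and $m\in H^s(\mathbb R^d)$. For almost every $y$,*

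$$
m_{R,\phi}(y)-m(y)=o\big(R^{-s}(\log R)^{d-1}\big).
$$

*If $\sum|c_k|<\infty$, the logarithm can be omitted.*

For products and sums there is no logarithm, and $s=0$ is allowed. In the additive case, (1) is read as a limit over the cubes $[-T,T]^d$.

**Corollary 1.** *Let $\phi$ be admissible, let $m_j\in H^{s_j}(\mathbb R)$ with real $s_j\ge0$, and put $s=\min_j s_j$. If $m(x)=\prod_jm_j(x_j)$ or $m(x)=\sum_jm_j(x_j)$, then $m_{R,\phi}(y)-m(y)=o(R^{-s})$ for almost every $y$.*

*Proof.* The integral (1) is the product, or the sum, of the univariate integrals. Apply Theorem 1 when $s_j=0$ and Theorem 2 when $s_j>0$. ∎

**Corollary 2.** *Let $\phi$ be admissible and let $m$ be any bounded density on $\mathbb R$. Outside a single null set of points $y$, we have $\mathbb E|\widehat m_{R_n}(y)-m(y)|^2\to0$ for every sequence $R_n\to\infty$ with $R_n/n\to0$. If also $m\in H^s$ with $s>0$, then $R_n=n^{1/(2s+1)}$ gives mean square error $O(n^{-2s/(2s+1)})$ at almost every $y$.*

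*Proof.* A bounded density lies in $L^2$, so Theorems 1 and 2 control the bias. As Ho and Walker note, the variance is at most $R\|m\|_\infty\sigma(\phi)^2/n$. ∎

## 3 Optimal Exponents and Rates

### 3.1 The exponent two

The integral theorem can fail at every point but one when either square integrability assumption is weakened.

**Theorem 3.** *In each of the following cases there are a real cyclic $\phi$, satisfying (2) and smooth off $\pi+2\pi\mathbb Z$, and a compactly supported probability density $m$, such that $\limsup_{R\to\infty}|m_{R,\phi}(y)|=\infty$ for every $y\ne0$:*

1. *$K\in L^2$, and $m\in L^p$ for all $1\le p<2$;*
2. *$K\in L^q$ for all $1<q<2$, and $m\in L^2$.*

*The limit superior is taken over those $R$ for which (1) converges absolutely.*

*Proof.* Let $\chi\ge0$ be smooth, even, supported in $[-\frac12,\frac12]$ and equal to 1 near 0. Put $u_\gamma(x)=\chi(x)|x|^{-1/2}(\log(1/|x|))^{-\gamma}$. Take $\gamma=1$ in the first case and $\gamma=0$ in the second. Let $m$ be the normalized multiple of $u_{1-\gamma}$, and let

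$$
\phi(x)=\sum_{l\in\mathbb Z}u_\gamma(x-\pi-2\pi l)+B(1-\cos x)+A\sin x .
$$

Choose $B$ and then $A$ so that (2) holds. The stated integrability is immediate.

Fix $y\neq0$. The integral (1) converges absolutely unless $Ry\in\pi+2\pi\mathbb Z$. Let $R$ tend to one of these exceptional values. The part of the integral over $|x|\ge|y|/2$ stays bounded. On $|x|<|y|/2$, the integrand multiplied by $\operatorname{sgn}y$ is at least $-C_y\,m(x)$, and its limit is comparable to $1/(|x|\log(1/|x|))$ near 0. Fatou's lemma gives $|m_{R,\phi}(y)|\to\infty$. Since the exceptional values are arbitrarily large, the result follows. ∎

### 3.2 The rate

No choice of cyclic function improves the univariate rate.

**Theorem 4.** *Let $\phi$ be admissible, let $s\ge0$, and let $0<\varepsilon(R)\to0$. There is $m\in H^s(\mathbb R)$ such that $\limsup_{R\to\infty}R^s|m_{R,\phi}(y)-m(y)|/\varepsilon(R)=\infty$ almost everywhere.*

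*Proof.* By (3), $b_k\ne1$ for some $k\ge1$. Let $g\neq0$ be a Schwartz function with $\hat g$ supported in $[-1,1]$. It is analytic, so it is nonzero almost everywhere. Choose $R_n\ge2$ with $R_{n+1}>(k+1)R_n$ and $\varepsilon(R_n)\le1/(n+1)!$, and set

$$
m(x)=g(x)\sum_{n\ge1}\frac{R_n^{-s}}{n!}\,e^{i(k+1/2)R_nx}.
$$

The series converges in $H^s$. Convolution with $K_{R_n}$ reproduces the terms before the $n$th, by (4), and multiplies the $n$th by $b_k$. The later terms contribute $O(R_n^{-s}/(n+1)!)$. Hence $R_n^s|m_{R_n,\phi}(y)-m(y)|\ge(|b_k-1||g(y)|-O(1/n))/n!$. ∎

## 4 Discussion

Finite variance is the condition under which Ho and Walker compare cyclic functions. Theorem 1 shows that it also guarantees the univariate integral theorem, and hence the almost everywhere consistency of the estimator for every bounded density.

Two questions remain. First, for $d\ge2$ and a general admissible $\phi$, we do not know whether the logarithm in Theorem 2 is needed, or whether convergence holds for every $m\in L^2(\mathbb R^d)$. Second, more integrability of $\phi$ may allow less integrability of $m$. It is natural to ask for convergence when $K\in L^q$ and $m\in L^p$, with $1<p,q<\infty$ and $1/p+1/q\le1$.

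## 5 Appendix

We write $A\lesssim B$ for $A\le CB$. Constants are absolute, except that they may depend on the Lebesgue exponents in an inequality and, in Section 5.4, on $d$ and $\phi$.

For a function $a$ on an interval $I$, with values in a normed space, define its 3-variation by

$$
V(a;I)=\sup_{\xi_0<\dots<\xi_n\text{ in }I}\Big(\sum_l\|a(\xi_l)-a(\xi_{l-1})\|^3\Big)^{1/3}.
$$

For scalar $a$, put $\|a\|_I=\sup_I|a|+V(a;I)$ and $\|a\|_X^2=\sum_{l\in\mathbb Z}\|a\|_{[l,l+1]}^2$. We use two elementary facts.

**(A)** Intervals $I_l$ of length at most 50 with 1-separated left endpoints have bounded overlap, and $\sum_l\|a\|_{I_l}^2\lesssim\|a\|_X^2$. For 1-separated points, $\sum_l|a(\xi_l)|^2\le\|a\|_X^2$.

**(B)** If $a$ is continuous on the closure of a half-open interval $I$, then $I$ can be cut into at most $1+(2V(a;I)/\tau)^3$ intervals on each of which $a$ oscillates by at most $\tau$. To see this, start a new interval whenever $a$ has moved by $\tau/2$.

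### 5.1 An inequality for antichains

An *antichain* in a product of linearly ordered sets is a subset in which no two distinct points are comparable coordinatewise. Their use for sums of real numbers goes back to Erdős (1945). The next lemma plays the role of the sharp Young inequality of Beckner (1975); see Charalambides and Christ (2011) for related gains on discrete groups. Its proof adapts the classical square root bound for the total influence of a monotone function.

**Lemma 1.** *Let $q\ge2$ be even. For $1\le r\le q$, let $Y_r$ be a finite linearly ordered set with weights $0\le p_r(y)\le1/20$ of total mass at most 1. For every antichain $\mathcal A\subset\prod_rY_r$,*

$$
\sum_{x\in\mathcal A}\prod_{r=1}^qp_r(x_r)^{1-1/q}\le105\,q^{-1/4}.
$$

*Proof.* By adding points, assume that each $p_r$ is a probability. Put $w_r(x)=\prod_{r'\ne r}p_{r'}(x_{r'})$. The summand is the geometric mean of $w_1(x),\dots,w_q(x)$. A line in the $r$th direction meets $\mathcal A$ at most once, so $\sum_{x\in\mathcal A}w_r(x)\le1$.

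Call $y\in Y_r$ *central* if $p_r(<y)\ge1/10$ and $p_r(\ge y)\ge1/10$. The other points have total mass at most $1/4$. The function $g_r(y)=p_r(<y)-p_r(>y)$ has mean zero, is bounded by 1, and satisfies

$$
\sum_{y'\ge y}p_r(y')g_r(y')=p_r(\ge y)\,p_r(<y).
$$

Let $U$ be the indicator of the set of points lying above or at some point of $\mathcal A$. On each line in direction $r$, it is the indicator of a final segment. On the line through $x\in\mathcal A$, that segment starts at $x_r$. Under the product probability the $g_r$ are independent, so

$$
\sum_r\ \sum_{x\in\mathcal A:\ x_r\text{ central}}w_r(x)\le100\,\mathbb E\Big[U\sum_rg_r\Big]\le100\sqrt q .
$$

Suppose that at least half of the coordinates of $x$ are central. Multiply $w_r(x)$ by $q^{1/4}$ for central $x_r$, and by $q^{-1/4}$ otherwise. This does not decrease the geometric mean. By the arithmetic–geometric mean inequality, such points contribute at most $q^{-1}(100q^{3/4}+q^{3/4})=101q^{-1/4}$.

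Each remaining point has at least $q/2$ noncentral coordinates other than the $r$th. The number of such coordinates has mean and variance at most $q/4$. By Chebyshev's inequality, $w_r$ sums to at most $4/q$ over these points. They therefore contribute at most $4/q$. ∎

### 5.2 Cancellation between frequency blocks

Let $\mathcal J$ be a finite set of nonnegative integers, any two of which differ by at least 5. Given complex numbers $c_k$ and continuous functions $a_j$, define for $j\in\mathcal J$

$$
F_j(x,\rho)=\sum_{2^j\le k<2^{j+1}}c_k\,a_j(ke^\rho)\exp(ike^\rho x),\qquad \epsilon_j^2=\sum_{2^j\le k<2^{j+1}}|c_k|^2 .
$$

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1$ and $\mu_j=\epsilon_j(\|a_j\|_X+\eta^{-1}\|a_j\|_2)$. If $\sum_j\mu_j\le1$ and $0<\mu:=\max_j\mu_j\le\eta$, then*

$$
\Big|\Big\{x\in[-1,1]:\ \sup_{0\le\rho<1}\Big|\sum_{j\in\mathcal J}F_j(x,\rho)\Big|>C_0\eta^{1/200}\Big\}\Big|\le\exp(-\mu^{-1/4}).
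$$

Step 3 below uses the classical Riesz product method for exponential bounds; compare Azuma (1967). The idea in Step 4, that additive energy decreases at each scale of a porous set, appears in Dyatlov and Zahl (2016) and Cladek and Tao (2021). They treat regular sets, and Lemma 1 lets us do without regularity.

*Proof.* Discard the indices with $\mu_j=0$. By (A), the absolute values of the coefficients of $F_j(\cdot,\rho)$ sum to at most $\mu_j$. In particular $|F_j|\le\mu_j$ everywhere.

Put $\lambda=\eta^{1/200}$. The set in question is empty if $C_0\lambda\ge1$, so we may assume that $\lambda$ is smaller than any given absolute constant. By continuity and monotone convergence, we may restrict $\rho$ to a finite set. Let $E\subset[-1,1]$ have positive measure, and let $\rho(x)\in[0,1)$ be measurable and finitely valued, with $|\sum_jF_j(x,\rho(x))|>\lambda$ on $E$. It suffices to prove

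$$
|E|\le\lambda^L,\qquad\text{where } L=\lceil\mu^{-1/4}\rceil\ge\lambda^{-50}. \tag{5}
$$

Let $\mathcal D_j$ be the partition of $[0,1)$ into dyadic intervals of length $2^{-j}$. Regard $\rho\mapsto F_j(\cdot,\rho)$ as a curve in $C[-1,1]$. For $I\in\mathcal D_j$, put $e_j(I)=\sum_k|c_k|^2\sup_{ke^I}|a_j|^2$, where $k$ runs over the $j$th block. Then

$$
V(F_j;I)\lesssim\mu_j,\qquad \int_I\|F_j(\cdot,\rho)\|_\infty^2\,d\rho\lesssim2^{-j}\eta^2\mu_j^2,\qquad\sum_{I\in\mathcal D_j}e_j(I)\lesssim\mu_j^2. \tag{6}
$$

Indeed, the intervals $ke^I$ have length at most 6. Their left endpoints are 1-separated when $k$ varies with $I$ fixed, and when $I$ varies with $k$ fixed. The $k$th term of $F_j$ has variation at most $6|c_k|\|a_j\|_{ke^I}$, so Cauchy–Schwarz and (A) give the first bound. The second follows from Cauchy–Schwarz, the substitution $\xi=ke^\rho$ and bounded overlap. The third is (A) for each fixed $k$.

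We also fix $\Psi(x)=8\sin^2(x/2)/x^2$. It satisfies $\Psi\ge\mathbf 1_{[-1,1]}$, and $\hat\Psi$ vanishes outside $(-1,1)$. Hence

$$
\int\Psi(x)\Big|\sum_k\beta_k\exp(ike^\rho x)\Big|^2dx=4\pi\sum_k|\beta_k|^2\qquad(\rho\ge0). \tag{7}
$$

**Step 1: selecting blocks.** For $\Gamma\subset\mathcal J$, write $\mu(\Gamma)=\sum_{j\in\Gamma}\mu_j$ and $F_\Gamma=\sum_{j\in\Gamma}F_j$. Cut $\mathcal J$ into consecutive groups with $\mu^{1/2}\le\mu(\Gamma)\le2\mu^{1/2}$, leaving a remainder of mass less than $\mu^{1/2}$. There are at most $\mu^{-1/2}$ groups, and each has at least $\mu^{-1/2}$ elements.

Fix $x\in E$. Call a group *large* if $|F_\Gamma(x,\rho(x))|\ge\lambda\mu(\Gamma)/2$. The remainder and the other groups contribute at most $3\lambda/4$. Hence there are at least $\lambda\mu^{-1/2}/8\ge4L$ large groups. Within a large group, the indices with $|F_j(x,\rho(x))|\ge\lambda\mu_j/4$ carry a fraction at least $\lambda/4$ of its mass.

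Choose $2L+1$ distinct groups uniformly at random and list them in increasing order. All of them are large with probability at least $(\lambda/16)^{2L+1}$. From each group in an odd position, choose one index $j$ with probability proportional to $\mu_j$. By Fubini's theorem, some outcome

$$
j_0<\Gamma_1<j_1<\dots<\Gamma_L<j_L
$$

has the following property. On a set $E_1\subset E$ with $|E_1|\ge(\lambda/16)^{3L+2}|E|$, and for all $t$,

$$
|F_{j_t}(x,\rho(x))|\ge\tfrac14\lambda\mu_{j_t},\qquad|F_{\Gamma_t}(x,\rho(x))|\ge\tfrac12\lambda\mu(\Gamma_t). \tag{8}
$$

**Step 2: gaps.** By (6) and (B), each $I\in\mathcal D_{j_t}$ can be cut into $O(\lambda^{-3})$ intervals, called *cells*, with the following property. On a cell, $F_{j_t}$ oscillates by at most $\lambda\mu_{j_t}/8$ and, if $t\ge1$, $F_{\Gamma_t}$ oscillates by at most $\lambda\mu(\Gamma_t)/4$. Here $V(F_{\Gamma_t};I)\lesssim\mu(\Gamma_t)$, because all indices in $\Gamma_t$ are smaller than $j_t$.

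If a cell meets $\rho(E_1)$, then $\|F_{j_t}(\cdot,\rho)\|_\infty\ge\lambda\mu_{j_t}/8$ throughout the cell. By (6), its length is at most $C\lambda^{-2}\eta^22^{-j_t}\le\eta2^{-j_t}$.

Colour a cell by its rank within $I$ and by the parity of the position of $I$ in $\mathcal D_{j_t}$. By pigeonholing, there is $E_2\subset E_1$ on which, for each $t$, the colour of the cell containing $\rho(x)$ is constant, and

$$
|E|\le(16/\lambda)^{3L+2}(C\lambda^{-3})^{L+1}|E_2|\le\lambda^{-7L}|E_2|.
$$

Removing a null set, assume that each value of $\rho$ on $E_2$ is taken on a set of positive measure. To prove (5), suppose for a contradiction that

$$
|E_2|>\lambda^{8L}. \tag{9}
$$

The nonempty sets $Q=\rho(E_2)\cap I$ with $I\in\mathcal D_{j_t}$ are the *nodes of level $t$*. Those of level $L$ are the *leaves*. A node of level $t\ge1$ lies in a unique parent of level $t-1$. Each node lies in one cell of its level, and

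$$
\text{nodes of level }t\text{ have diameter at most }\eta2^{-j_t}\text{ and are }2^{-j_t}\text{-separated}. \tag{10}
$$

For each node, choose $\rho_Q\in Q$ and put $E_Q=\{x\in E_2:\rho(x)\in Q\}$ and $\nu(Q)=|E_Q|$.

**Step 3: branching.** Let $Q$ have level $t\ge1$. Write $j=j_{t-1}$ and $\Gamma=\Gamma_t$, and let $I\in\mathcal D_j$ contain $Q$. For $x\in E_Q$, (8) and the oscillation bounds give

$$
|F_j(x,\rho_Q)|\ge\tfrac18\lambda\mu_j,\qquad \operatorname{Re}\big(\zeta F_\Gamma(x,\rho_Q)\big)\ge\tfrac18\lambda\mu(\Gamma)\quad\text{for some }\zeta\in\{\pm1,\pm i\}. \tag{11}
$$

Put $\tau=\lambda/(16\mu)$ and form the positive function

$$
\Pi_\zeta(x)=\prod_{l\in\Gamma}\big(1+\tau\operatorname{Re}(\zeta F_l(x,\rho_Q))\big).
$$

We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence, where the second inequality in (11) holds,

$$
\log\Pi_\zeta\ge\big(\tfrac18\tau\lambda-\tau^2\mu\big)\mu(\Gamma)\ge\lambda^2\mu^{-1/2}/256 .
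$$

The frequencies of $F_l$ lie in $[2^l,6\cdot2^l]$. Expand the product in $|F_j|^2\Pi_\zeta$. If the largest index from $\Gamma$ in a term is $l$, then all frequencies of that term have modulus at least $2^l(1-6/31)>1$. Such terms integrate to zero against $\Psi$. By (7),

$$
\int\Psi\,|F_j(\cdot,\rho_Q)|^2\,\Pi_\zeta=\int\Psi\,|F_j(\cdot,\rho_Q)|^2\lesssim e_j(I).
$$

Summing over $\zeta$, we obtain

$$
\nu(Q)\lesssim\lambda^{-2}\mu_j^{-2}e_j(I)\exp(-\lambda^2\mu^{-1/2}/256).
$$

Call $Q$ *heavy* if it carries more than $1/20$ of the mass of its parent. A parent has fewer than 20 heavy children. By (6) and $\mu^{-1/2}\ge L\lambda^{-50}/2$, the total mass of all heavy nodes is at most

$$
CL\lambda^{-2}\exp(-L\lambda^{-48}/512)\le\tfrac12\lambda^{8L}.
$$

Call a leaf *light* if it is contained in no heavy node. By (9),

$$
\sum_{Q\text{ light}}\nu(Q)\ge\tfrac12|E_2|. \tag{12}
$$

**Step 4: an upper bound for additive structure.** Let $q$ be an even integer in $[\lambda^{-40},\lambda^{-40}+2]$, and let $N=2^{j_L}$. For a leaf $Q$, put $n(Q)=\lfloor N\rho_Q\rfloor$. Define $h$ on $\mathbb Z$ by $h(n(Q))=\nu(Q)^{1-1/q}$ for light leaves, and $h=0$ elsewhere.

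Call a $q$-tuple of light leaves *resonant* if $\sum_r(-1)^rn(Q_r)=0$. Call a $q$-tuple of nodes of level $t<L$ resonant if it is the tuple of ancestors of such a tuple. Set

$$
Z_t=\sum_{\text{resonant tuples of level }t}\ \prod_{r=1}^q\nu(Q_r)^{1-1/q}.
$$

Then $Z_L=\|\hat h\|_q^q$, where $\hat h$ is the Fourier series of $h$ and the circle has measure 1.

Order the $r$th coordinate by $(-1)^r\rho_Q$. We claim that the resonant tuples of each level form an antichain. This is clear at level $L$. For $t<L$ we have $j_L-j_t\ge5\mu^{-1/2}$, and so $1/N\le\eta2^{-j_t}$. By (10), a resonant tuple of level $t$ satisfies

$$
\Big|\sum_r(-1)^r\rho_{Q_r}\Big|\le2q\eta2^{-j_t}<\tfrac12\,2^{-j_t}.
$$

For two distinct comparable tuples these sums differ by at least $2^{-j_t}$, again by (10). This proves the claim.

Fix a resonant tuple $(P_r)$ of level $t-1$. Apply Lemma 1 to the children of the $P_r$ that are not heavy, with weights $\nu(Q)/\nu(P_r)$. Summing over $(P_r)$ gives $Z_t\le105q^{-1/4}Z_{t-1}\le\lambda^9Z_{t-1}$.

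In an antichain, any $q-1$ coordinates determine the last. The arithmetic–geometric mean inequality therefore gives $Z_0\le|E_2|^{q-1}$, as at the start of the proof of Lemma 1. Thus

$$
\|\hat h\|_q^q\le\lambda^{9L}|E_2|^{q-1}. \tag{13}
$$

**Step 5: a lower bound for additive structure.** Let $j=j_L$. For $N\le k<2N$, put $u_k=|c_k|/\epsilon_j$ and $l(k)=\lfloor N\log(k/N)\rfloor$. The map $k\mapsto l(k)$ is at most two-to-one. For $0\le n<2N$, put

$$
\alpha(n)=\frac{\epsilon_j}{\mu_j}\sup\big\{|a_j(\xi)|:Ne^{n/N}\le\xi\le Ne^{(n+2)/N}\big\},
$$

and let $\alpha=0$ elsewhere. Then $\|u\|_2=1$, and $\|\alpha\|_2\lesssim1$ by (A).

Fix a light leaf $Q$ and write $F_j(x,\rho_Q)/\mu_j=\sum_k\beta_k\exp(ike^{\rho_Q}x)$. This function has modulus at least $\lambda/8$ on $E_Q$, and

$$
\sum_k|\beta_k|\le1,\qquad|\beta_k|\le u_k\,\alpha(l(k)+n(Q)).
$$

By (7), the sum of the terms with $|\beta_k|\le\lambda^3\nu(Q)$ has squared $L^2[-1,1]$ norm at most $4\pi\lambda^3\nu(Q)$. It therefore has modulus less than $\lambda/16$ at some point of $E_Q$. Consequently

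$$
\frac\lambda{16}\le\sum_{|\beta_k|>\lambda^3\nu(Q)}|\beta_k|\le(\lambda^3\nu(Q))^{-1/q}\sum_k|\beta_k|^{1+1/q}.
$$

Multiply by $\nu(Q)$, sum over light leaves, and use (12). With $U(l)=\sum_{k:\,l(k)=l}u_k^{1+1/q}$ and $W=\alpha^{1+1/q}$, this gives

$$
\frac\lambda{32}|E_2|\le\lambda^{-3/q}\sum_{n,l}h(n)U(l)W(l+n).
$$

Let $v=2q/(q+1)$. Then $\|U\|_v,\|W\|_v\lesssim1$ uniformly in $q$, and $1/q+2/v'=1$. By Parseval, Hölder and Hausdorff–Young, the last sum is at most $\|\hat h\|_q\|\hat U\|_{v'}\|\hat W\|_{v'}\lesssim\|\hat h\|_q$. Taking $q$th powers and using (13) and $2q\le L$, we get

$$
|E_2|\le(C/\lambda)^q\lambda^{-3}\lambda^{9L}\le\lambda^{9L-2q}\le\lambda^{8L}.
$$

This contradicts (9), and proves (5). ∎

### 5.3 Proof of Theorem 1

Let $M$ be the centred Hardy–Littlewood maximal operator, and let $M_2f=(M|f|^2)^{1/2}$. For $n\ge0$, put

$$
\omega_n(t)=2^{-n}(1+2^{-n}|t|)^{-2},\qquad [f]_n=(|f|^2*\omega_n)^{1/2}.
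$$

Then $[f]_n\lesssim M_2f$, and $\|[f]_n\|_p\lesssim\|f\|_p$ for $p\ge2$. Also $[f]_n(z)\le2[f]_n(x)$ when $|x-z|\le1$.

**The input from time-frequency analysis.** For a Schwartz function $g$, let

$$
\mathcal Sg(\xi,z)=\frac1{2\pi}\int_{-\infty}^\xi\hat g(\zeta)e^{i\zeta z}d\zeta,\qquad \mathcal Vg(z)=V(\mathcal Sg(\cdot,z);\mathbb R).
$$

We use the following case of Di Plinio, Do and Uraltsev (2018, Theorem 2), which strengthens Oberlin et al. (2012) and Do and Lacey (2012):

*If $1<t<2P/3$ and $w$ is a Muckenhoupt $A_t$ weight, then $\mathcal V$ is bounded on $L^P(w)$, with norm controlled by $P$, $t$ and the $A_t$ constant of $w$.*

Take $P\ge2$ and $t=3P/5$. Apply vector-valued extrapolation (Cruz-Uribe et al., 2011, Chapter 3) to the pairs $((\mathcal Vg)^{5/3},|g|^{5/3})$, with sequence exponent $6/5$. This gives

$$
\Big\|\Big(\sum_l(\mathcal Vg_l)^2\Big)^{1/2}\Big\|_{L^P(w)}\le C\Big\|\Big(\sum_l|g_l|^2\Big)^{1/2}\Big\|_{L^P(w)}\qquad(w\in A_{3P/5}), \tag{14}
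$$

where $C$ is controlled by $P$ and the constant of $w$.

Fix a Schwartz function $\theta$ with $\hat\theta=1$ on $[-1,2]$. Let $g^l$ have Fourier transform $\hat\theta(\cdot-l)\hat g$, and put $Gg=(\sum_{l\in\mathbb Z}(\mathcal Vg^l)^2)^{1/2}$.

**Lemma 2.** *Let $2\le p\le P<\infty$. Let $g_j$ be finitely many Schwartz functions, not all zero, and put $h=\sum_j[g_j]_0^2$. Then*

$$
\int\Big(\sum_j(Gg_j)^2\Big)^{P/2}(Mh)^{(p-P)/2}\lesssim\Big\|\Big(\sum_j|g_j|^2\Big)^{1/2}\Big\|_p^p .
$$

*In particular, $G$ is bounded on $L^p$.*

*Proof.* The numbers $g^l(z)=\int e^{ilt}\theta(t)g(z-t)dt$ are, up to a constant, the Fourier coefficients of the periodization of $\theta(t)g(z-t)$. Parseval and Cauchy–Schwarz give the standard bound $\sum_l|g^l|^2\lesssim[g]_0^2$; compare Rubio de Francia (1985).

Write $w=(Mh)^{(p-P)/2}=((Mh)^\gamma)^{1-3P/5}$. Then $0\le\gamma<1$. By Coifman and Rochberg (1980), $(Mh)^\gamma$ is an $A_1$ weight with constant depending only on $\gamma$. Hence $w\in A_{3P/5}$, uniformly in $h$. By (14), the integral in the lemma is at most a constant times $\int h^{P/2}w\le\int h^{p/2}$. Young's inequality finishes the proof. ∎

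**Truncated kernels.** With $\chi$ as in Section 3.1, define

$$
\hat\kappa_n(\xi)=-i\pi\operatorname{sgn}(\xi)\chi(2^n\xi),\qquad\psi_n=\kappa_n-\kappa_{n+1}.
$$

The function $\kappa_0$ is real and smooth, and both $1-t\kappa_0(t)$ and $\psi_0$ are Schwartz functions. By scaling, for $\kappa\in\{\kappa_n,\psi_n\}$,

$$
|\kappa|^2+|\kappa'|\lesssim2^{-n}\omega_n,\qquad t^2|\psi_n(t)|^2\lesssim2^n\omega_n(t). \tag{15}
$$

For such a kernel and a Schwartz function $g$, put

$$
a_{\kappa,g,z}(\xi)=\int e^{i\xi t}\kappa(t)g(z-t)\,dt=\frac1{2\pi}\int\hat\kappa(\zeta-\xi)\hat g(\zeta)e^{i\zeta z}d\zeta .
$$

**Lemma 3.** *For $a=a_{\kappa,g,z}$,*

$$
\|a\|_X+2^{n/2}\|a\|_2\lesssim\begin{cases}[g]_n(z),&\kappa=\psi_n,\\ [g]_n(z)+Gg(z),&\kappa=\kappa_n.\end{cases}
$$

*Proof.* Plancherel and (15) give $2^{n/2}\|a\|_2\lesssim[g]_n(z)$ in both cases.

For $\kappa=\psi_n$, they also give $2^{-n/2}\|a'\|_2\lesssim[g]_n(z)$. Cut the line into dyadic intervals $I$ of length $2^{-n}$. In a sum of squared increments of $a$, those inside one $I$ contribute at most $(\int_I|a'|)^2$, and at most two other increments have an endpoint in $I$. Since the 2-variation dominates the 3-variation,

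$$
\|a\|_X^2\lesssim\sum_I\Big(\sup_I|a|^2+\Big(\int_I|a'|\Big)^2\Big)\lesssim2^n\|a\|_2^2+2^{-n}\|a'\|_2^2 .
$$

For $\kappa=\kappa_n$ and $\xi\in[l,l+1]$, we may replace $g$ by $g^l$. Integration by parts gives $a(\xi)=-\int\mathcal Sg^l(\xi+u,z)\,d\hat\kappa_n(u)$. The total variation of $\hat\kappa_n$ does not depend on $n$, and $|\mathcal Sg^l|\le\mathcal Vg^l$. Minkowski's inequality gives $\|a\|_{[l,l+1]}\lesssim\mathcal Vg^l(z)$, and so $\|a\|_X\lesssim Gg(z)$. ∎

**One dyadic range.** For a cyclic function $\Phi$ and $l\in\mathbb Z$, put

$$
T_l[\Phi,\kappa]f(x)=\sup_{2^l\le R\le2^{l+1}}\Big|\int\Phi(Rt)\,2^l\kappa(2^lt)f(x-t)\,dt\Big| .
$$

By density and Fatou's lemma, it suffices to prove all maximal inequalities for Schwartz $f$. Since $K_R(t)=\phi(Rt)\kappa_0(t)+K_R(t)(1-t\kappa_0(t))$, Cauchy–Schwarz gives

$$
\sup_{1\le R\le2}|K_R*f|\le T_0[\phi,\kappa_0]f+C\sigma(\phi)[f]_0. \tag{16}
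$$

The integrals defining $T_l$ are continuous in $\Phi\in L^2[0,2\pi]$. In estimating them we may therefore assume, again by Fatou's lemma, that $\Phi=\sum c_ke^{ikt}$ is a trigonometric polynomial, normalized by $\sum|c_k|^2\le1$.

For $\kappa\in\{\kappa_n,\psi_n\}$ and $|x-z|\le1$, we then have

$$
T_0[\Phi,\kappa]f(x)\le\sup_{1\le R\le2}\Big|\sum_kc_k\,a_{\kappa,f,z}(kR)\,e^{ikR(x-z)}\Big|+C2^{-n}[f]_n(x). \tag{17}
$$

Indeed, the sum equals $\int\Phi(Rt)\kappa(t-x+z)f(x-t)dt$. Replacing $\kappa(t-x+z)$ by $\kappa(t)$ costs at most $C2^{-n}[f]_n(x)$, by (15), Cauchy–Schwarz and $\int|\Phi(Rt)|^2\omega_n(t)dt\lesssim1$.

Take $z=x$ and $\kappa=\kappa_0$ in (17). By (A) and Lemma 3, $T_0[\Phi,\kappa_0]f\lesssim[f]_0+Gf$. With (16), Lemma 2 and scaling, this proves

$$
\Big\|\sup_{2^l\le R\le2^{l+1}}|K_R*f|\Big\|_2\lesssim\sigma(\phi)\|f\|_2\qquad(l\in\mathbb Z). \tag{18}
$$

**All dyadic ranges.** Fix $2\le p<\infty$. The operator $M_2$ is of weak type $(p,p)$. By (16), scaling and Marcinkiewicz interpolation, both inequalities of Theorem 1 follow once we prove

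$$
\Big|\Big\{\sup_lT_l[\phi,\kappa_0]f>C\Big\}\Big|\lesssim\|f\|_p^p \tag{19}
$$

for all trigonometric polynomials $\phi$ with $\sum|c_k|^2\le1$.

The constant term of $\phi$ contributes at most $CM(Hf)$, where $H$ is the Hilbert transform. Negative frequencies reduce to positive ones by conjugation. Splitting the dyadic blocks into five classes, we may thus assume that

$$
\phi=\sum_{j\in\mathcal J}\phi_j,\qquad\phi_j(t)=\sum_{2^j\le k<2^{j+1}}c_ke^{ikt},
$$

with $\mathcal J$ and $\epsilon_j>0$ as in Section 5.2.

For $n\ge0$, let $\mathcal J_n=\{j:2^{-n-1}<\epsilon_j\le2^{-n}\}$ and $\mathcal J_{>n}=\bigcup_{n'>n}\mathcal J_{n'}$. Note that $\#\mathcal J_n\le4^{n+1}$. Since $\kappa_0=\kappa_n+\sum_{n'<n}\psi_{n'}$,

$$
\phi(Rt)\kappa_0(t)=\sum_{n\ge0}\Big(\sum_{j\in\mathcal J_n}\phi_j(Rt)\Big)\kappa_n(t)+\sum_{n\ge0}\Big(\sum_{j\in\mathcal J_{>n}}\phi_j(Rt)\Big)\psi_n(t). \tag{20}
$$

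Choose $\vartheta\in C_c^\infty(0,\infty)$ equal to 1 on $[\frac12,8]$. Put $\hat f_j(\xi)=\vartheta(2^{-j}\xi)\hat f(\xi)$ and $Sf=(\sum_{j\in\mathbb Z}|f_j|^2)^{1/2}$. By the Littlewood–Paley inequality,

$$
\sum_j\|f_j\|_p^p\le\|Sf\|_p^p\lesssim\|f\|_p^p .
$$

In particular, $\Omega=\{M_2f>1\}\cup\{M_2(Sf)>1\}$ has measure $\lesssim\|f\|_p^p$.

Let $(\Phi,\kappa)$ be either of the two pairs with index $n$ in (20), and put $\delta=1/800$. We claim that, for an absolute constant $C_2$,

$$
\big|\{x\notin\Omega:T_l[\Phi,\kappa]f(x)>C_22^{-\delta n}\}\big|\lesssim2^{-n}\sum_j\epsilon_j^p\|f_{j+l}\|_p^p. \tag{21}
$$

Since $\sum_j\epsilon_j^p\le1$, the right side sums over $l$ and $n$ to $O(\|f\|_p^p)$. The thresholds are summable in $n$, so (21) implies (19).

By scaling, it suffices to prove (21) for $l=0$. Let $E$ be the set on the left, and let $j$ run over the blocks of $\Phi$. Let $J$ be a unit interval with integer endpoints that is not contained in $\Omega$. For $z\in J$, put

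$$
a_j=a_{\kappa,f_j,z},\qquad A_j(z)=\|a_j\|_X+2^{n/2}\|a_j\|_2 .
$$

The support of $\hat\kappa$ gives $a_{\kappa,f,z}(kR)=a_j(kR)$ for $k$ in the $j$th block and $1\le R\le2$. Lemmas 2 and 3 give $\|A_j\|_p\lesssim\|f_j\|_p$. Since $J$ contains a point outside $\Omega$, we also have $\sum_j[f_j]_n(z)^2\lesssim1$.

Call $z$ *bad* if $\kappa=\kappa_n$ and $\sum_{j\in\mathcal J_n}Gf_j(z)^2>2^{2\delta n}$. If $z$ is not bad, Lemma 3 gives $(\sum_jA_j(z)^2)^{1/2}\le C_12^{\delta n}$, with an absolute $C_1\ge1$. Apply Proposition 1 to the functions $a_j/(C_12^{\delta n})$ with $\eta=2^{-n/2}$. Its hypotheses hold, because

$$
\mu_j=\frac{\epsilon_jA_j(z)}{C_12^{\delta n}},\qquad\sum_j\mu_j\le1,\qquad\mu\le2^{-n}\le\eta .
$$

(If $\mu=0$, the sum in (17) vanishes.) Since $2^{\delta n}\eta^{1/200}=2^{-\delta n}$, (17) shows that, for $C_2$ large enough,

$$
|E\cap J|\le\exp(-\mu^{-1/4})\lesssim\mu^{p+1}\le2^{-n}\sum_j\epsilon_j^pA_j(z)^p .
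$$

If $z$ is bad, we use $|E\cap J|\le1$. Integrating over $z\in J$ and summing over $J$ gives

$$
|E|\lesssim2^{-n}\sum_j\epsilon_j^p\|f_j\|_p^p+|B|,
$$

where $B$ is the set of bad points in these intervals.

It remains to bound $|B|$. Put $h=\sum_{j\in\mathcal J_n}[f_j]_0^2$. The convolution of $\omega_0$ with a centred averaging kernel is symmetric and decreasing, with integral 2. Hence, for $z\in J$ and $x\in J\setminus\Omega$,

$$
Mh(z)\le4Mh(x)\le8M_2(Sf)(x)^2\le8 .
$$

Lemma 2 with $P=(2p+1)/\delta$ now yields

$$
|B|\lesssim2^{-\delta nP}(\#\mathcal J_n)^{p/2}\sum_{j\in\mathcal J_n}\|f_j\|_p^p\lesssim2^{-n}\sum_{j\in\mathcal J_n}\epsilon_j^p\|f_j\|_p^p .
$$

This proves (21), and with it the maximal inequalities.

Finally, let $\phi$ be admissible. If $g$ is a Schwartz function and $\hat g$ has compact support, then $g_{R,\phi}=g$ for all large $R$, by (4). Hence

$$
\limsup_{R\to\infty}|m_{R,\phi}-m|\le\sup_R|(m-g)_{R,\phi}|+|m-g| .
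$$

Such $g$ are dense in $L^p$, so the maximal inequality shows that the left side vanishes almost everywhere. ∎

### 5.4 Proof of Theorem 2

For $n\ge1$ and $g\in L^2(\mathbb R^d)$, put $g_n^*=\sup_{2^n\le R\le2^{n+1}}|g_{R,\phi}|$. We first show that, for every unit cube $Q$,

$$
\|g_n^*\|_{L^2(Q)}\lesssim n^{d-1}\|g\|_2 . \tag{22}
$$

Let $u$ be the result of applying the maximal operator in (18), with $l=n$, to the first variable of $g$. Then $\|u\|_2\lesssim\|g\|_2$, which settles $d=1$.

For $d\ge2$, let $B_0=\{|t|\le2^{-n}\}$ and $B_l=\{2^{l-1-n}<|t|\le2^{l-n}\}$ for $l\ge1$. Finite variance and periodicity give $\int_{B_l}|K_R|^2\lesssim1/|B_l|$ for $2^n\le R\le2^{n+1}$. Writing $y=(y_1,y')$ and $\mathbf B=B_{l_2}\times\dots\times B_{l_d}$, Cauchy–Schwarz in the remaining variables gives

$$
g_n^*(y)\lesssim\sum_{l_2,\dots,l_d\ge0}\Big(\frac1{|\mathbf B|}\int_{\mathbf B}u(y_1,y'-t)^2\,dt\Big)^{1/2}.
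$$

By Fubini's theorem, each summand has $L^2(Q)$ norm at most $\|u\|_2\prod_{j=2}^d\min(1,|B_{l_j}|^{-1/2})$. Since $\sum_l\min(1,|B_l|^{-1/2})\lesssim n$, we obtain (22).

Suppose next that $\sum|c_k|<\infty$. By (3), $\hat K$ is an absolutely convergent combination of the indicators of the intervals between 0 and $k$. The multiplier of (1) is therefore an absolutely convergent combination of indicators of linear images of $[0,R]^d$. The maximal operator of cubical partial Fourier integrals is bounded on $L^2(\mathbb R^d)$ (Fefferman, 1971; Sjölin, 1971). Restricting $\hat g$ to an orthant gives the same bound for $[0,R]^d$, and linear changes of variable preserve it. In this case, (22) holds without the factor $n^{d-1}$.

Now let $m^{(n)}$ have Fourier transform $\hat m\,\mathbf 1\{\max_j|\xi_j|\ge2^n\}$. Since $s>0$,

$$
\sum_n4^{ns}\|m^{(n)}\|_2^2<\infty .
$$

By (4), outside one null set, $m_{R,\phi}-m=(m^{(n)})_{R,\phi}-m^{(n)}$ for all $n$ and all $R\ge2^n$. It follows from (22) that

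$$
\sum_{n\ge1}\Big(2^{ns}n^{1-d}\sup_{2^n\le R\le2^{n+1}}|m_{R,\phi}-m|\Big)^2
$$

is locally integrable. Its terms therefore tend to zero almost everywhere. When $\sum|c_k|<\infty$, the same argument applies without the factor $n^{1-d}$. ∎
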